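# Analytically Computing the VAE Loss by Separation of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the loss of a variational auto-encoder be computed without sampling, and also without computing the distribution of any activation? Christiano, Matolcsi and Robinson proved that the loss is computable in polynomial time when the latent features are independent and the layer has one non-linear direction. We give a shorter proof of their theorem. The loss is the mean of a quadratic expression in functions of a few linear forms of the input. After rounding, finite Fourier inversion writes each of these functions as a short sum of products of independent random variables. Multiplying out gives a single explicit formula for the loss.

## 1 Introduction

A variational auto-encoder (VAE, [5]) models a distribution using a prior on latent features, a decoder and an encoder. Its loss is an average over inputs and latents, and is usually estimated by sampling both. For a linear Gaussian decoder and a factorized encoder, the average over latents has a familiar closed form (see for example [7]). The average over inputs is harder, since it is a high-dimensional integral of a non-linear function.

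Christiano, Matolcsi and Robinson [2, Theorem 3.1] showed that this integral can be computed in polynomial time when the data come from a sum of independent features and Gaussian noise, passed through a layer with one non-linear direction. Their proof, the only one we know of, builds joint distributions of projections by repeated convolution, convolves in the Gaussian, and pushes the result through the non-linearity. It then splits the loss into eight terms and evaluates them in turn. This raises the question of whether one calculation can handle the whole loss.

We show that it can, by expanding the functions being averaged. Products of functions of the individual input sources are easy to multiply and easy to average, and every ingredient of the loss is close to a short sum of such products. The only tool needed is the orthogonality of roots of unity.

The underlying ideas are not new. Li and Deshpande [6] expand a utility function into exponentials so that its expectation factors over independent summands, and this is the closest precedent for our argument. Computing with sums of separable functions is the subject of [1], and such products appear as "Fourier shapes" in [3]. Rounding each summand to a grid is classical in knapsack approximation [4] and is implicit in [2]. Recently, characteristic functions have been used to evaluate the variational objective of a Bayesian layer, with random weights and fixed input [8]. Our contribution is to use these ideas to remove both the distribution calculations and the case analysis from the proof in [2].

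## 2 Method

This section recalls the model and assumptions of [2] and fixes the meaning of its numerical conventions.

### 2.1 Problem scenario

Activations $\mathbf x_1\in\mathbb R^{n_1}$ are mapped to the next layer by

$$\mathbf x_2=\mathbf f(\mathbf x_1)=\mathbf A\mathbf x_1+\mathbf w\,\psi(\langle\mathbf A\mathbf x_1,\mathbf u\rangle)\in\mathbb R^{n_2},\tag{1}$$

where $\psi:\mathbb R\to\mathbb R$ is a non-linearity. The distribution of $\mathbf x_1$ is specified by a prior $P_1(\mathbf z_1)$ on $\mathbb R^{m_1}$ and a decoder $P_1(\mathbf x_1|\mathbf z_1)$. We model $\mathbf x_2$ by a prior $P_2(\mathbf z_2)$ on $\mathbb R^{m_2}$, a decoder $P_2(\mathbf x_2|\mathbf z_2)$ and an encoder $Q_2(\mathbf z_2|\mathbf x_2)$.

### 2.2 The Evidence Lower Bound

**Definition 2.1.** The *VAE loss* is $\mathcal L=\mathbb E_{P_1(\mathbf x_1)}[\mathcal L_{\mathbf f(\mathbf x_1)}]$, where

$$\mathcal L_{\mathbf x_2}=D_{KL}\big(Q_2(\mathbf z_2|\mathbf x_2)\,\|\,P_2(\mathbf z_2)\big)-\mathbb E_{Q_2(\mathbf z_2|\mathbf x_2)}\big[\log P_2(\mathbf x_2|\mathbf z_2)\big].$$

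The evidence lower bound [5] states that $-\log P_2(\mathbf x_2)\le\mathcal L_{\mathbf x_2}$ for any choice of encoder distribution. This motivates the loss, but our proof does not use it.

### 2.3 Assuming independent latents

The structural assumptions are those of [2, Section 2.4].

1. Both priors have independent coordinates. We write $\mathbf z_2=(\beta_1,\dots,\beta_{m_2})$ and $P_2(\mathbf z_2)=\prod_jP_{2,j}(\beta_j)$.
2. The encoder factorizes as $Q_2(\mathbf z_2|\mathbf x_2)=\prod_jQ_{2,j}(\beta_j|\mathbf x_2)$.
3. The decoders are $\mathcal N(\mathbf B_1\mathbf z_1,\sigma_1^2\mathbf I)$ and $\mathcal N(\mathbf B_2\mathbf z_2,\sigma_2^2\mathbf I)$.
4. Each encoder factor has the form $Q_{2,j}(\beta_j|\mathbf x_2)=Q'_{2,j}(\beta_j|\mathbf C_j\mathbf x_2)$, where $\mathbf C_j\in\mathbb R^{t\times n_2}$ and $t\ge1$ is fixed.

We treat features and noise coordinates alike. By assumptions 1 and 3,

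$$\mathbf x_1=\sum_{k=1}^m\xi_k\mathbf d_k,\qquad m=m_1+n_1,$$

where the scalar *sources* $\xi_k$ are independent and the $\mathbf d_k$ are the columns of $[\mathbf B_1\ \ \mathbf I]$.

In [2], all functions are taken to be Lipschitz and all one-dimensional marginals to lie in intervals of length $T$. Each marginal is stored in $N=\lceil T/\varepsilon\rceil$ bins, an encoder factor can be tabulated in time $O(N)$, and calculations are carried out up to error $O(\varepsilon)$. We need only the following parts of these conventions. Write $\|X\|_{L^2}=(\mathbb E\|X\|_2^2)^{1/2}$.

**(L)** The function $\psi$ is Lipschitz. So are the mean $\mu_j(\mathbf y)$, the variance $v_j(\mathbf y)$ and the KL divergence $\kappa_j(\mathbf y)$ from $P_{2,j}$ of the distribution $Q'_{2,j}(\cdot|\mathbf y)$, as functions of $\mathbf y\in\mathbb R^t$. Summing over bins evaluates these three in time $O(N)$ with error $O(\varepsilon)$. (A function given only on a box is extended by clipping its argument.)

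**(B)** Each source has a binned version $\bar\xi_k$. This is a function of $\xi_k$ that takes at most $N$ values, with known probabilities, and satisfies $\|\xi_k-\bar\xi_k\|_{L^2}\le\varepsilon$. For $\bar{\mathbf x}_1=\sum_k\bar\xi_k\mathbf d_k$, the number $\langle\mathbf A\bar{\mathbf x}_1,\mathbf u\rangle$ and each coordinate of $\mathbf A\bar{\mathbf x}_1$ and $\mathbf C_j\mathbf A\bar{\mathbf x}_1$ stay in intervals of length $T$.

Three comments on these conventions:

a) Bounded supports imply (B). Lay out the bins from the bottom of each source's support and round down. This enlarges the range of no linear form.

b) Condition (B) also admits untruncated Gaussian noise, which a literal bounded-support assumption would exclude. Clipping a noise coordinate at $\pm R\sigma_1$ changes it by at most $\sigma_1e^{-R^2/4}$ in $L^2$. So it suffices to clip with $R=2\sqrt{\log(1+2\sigma_1/\varepsilon)}$, round to bin midpoints, and let $T$ bound the resulting ranges. The noise in any linear form then stays within $R\sqrt{n_1}$ standard deviations of zero.

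c) Time counts arithmetic operations, with floors, elementary functions and $\psi$ at unit cost. Constants in $O(\varepsilon)$ may depend polynomially on the dimensions, as they do in [2, Fact 3.3]. They may also depend polynomially on the weights, the constants in (L), $1/\sigma_2$, and the $L^2$ norms of $\mathbf x_2$ and $\mathbf z_2$.

## 3 Analytic Computation

**Theorem 3.1** (Christiano, Matolcsi and Robinson)**.** Under the assumptions of Section 2.3, the loss $\mathcal L$ can be computed deterministically, up to the discretization error $O(\varepsilon)$, in time polynomial in $T/\varepsilon,m_1,m_2,n_1,n_2$.

**Remark 3.2.** As in [2], the degree of the polynomial depends on $t$.

The proof uses one fact and one lemma. Call a random variable *separable* if it has the form $\chi=\prod_{k=1}^mh_k(\bar\xi_k)$, where each complex-valued function $h_k$ is given by its table of at most $N$ values.

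**Fact 3.3.** If $\chi$ and $\chi'$ are separable, then $\mathbb E[\chi]$ and $\mathbb E[\chi\chi']$ can be computed in time $O(mN)$.

*Proof.* By independence, they equal $\prod_k\mathbb E[h_k(\bar\xi_k)]$ and $\prod_k\mathbb E[h_k(\bar\xi_k)h'_k(\bar\xi_k)]$. Each factor is a sum of at most $N$ terms. □

**Lemma 3.4** (Separation of variables)**.** Fix $\ell$ and put $q=N+m+1$. Let $\mathbf M\in\mathbb R^{\ell\times n_1}$ be such that each coordinate of $\mathbf M\bar{\mathbf x}_1$ stays in an interval of length $T$. Let $g:\mathbb R^\ell\to\mathbb R$ be Lipschitz, and computable up to $O(\varepsilon)$ in polynomial time. Then in polynomial time we can find a linear combination of $q^\ell$ separable variables that is real-valued and within $O(\varepsilon)$ of $g(\mathbf M\mathbf x_1)$ in $L^2$.

*Proof.* Round the contribution of each source down, coordinate by coordinate:

$$\mathbf r_k=\lfloor\bar\xi_k\mathbf M\mathbf d_k/\varepsilon\rfloor\in\mathbb Z^\ell,\qquad\mathbf r=\sum_{k=1}^m\mathbf r_k.$$

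If $g$ has Lipschitz constant $\Lambda$ in the maximum norm, the triangle inequality gives

$$\|g(\mathbf M\mathbf x_1)-g(\varepsilon\mathbf r)\|_{L^2}\le\Lambda\varepsilon\sum_{k=1}^m\big(1+\|\mathbf M\mathbf d_k\|_\infty\big)=O(\varepsilon).$$

Each coordinate of $\mathbf r$ stays in an interval of length $T/\varepsilon+m\le q-1$. Hence $\mathbf r$ lies in the cube $\Gamma=\mathbf r_{\min}+\{0,\dots,q-1\}^\ell$, where $\mathbf r_{\min}$ is the sum of the coordinatewise minima of the $\mathbf r_k$.

Distinct points of $\Gamma$ are distinct modulo $q$. So for $\mathbf s\in\Gamma$, the average of $e^{2\pi i\langle\boldsymbol\omega,\mathbf r-\mathbf s\rangle/q}$ over $\boldsymbol\omega\in\{0,\dots,q-1\}^\ell$ is $1$ if $\mathbf s=\mathbf r$ and $0$ otherwise. Multiplying by $g(\varepsilon\mathbf s)$ and summing over $\mathbf s$ gives

$$g(\varepsilon\mathbf r)=\sum_{\boldsymbol\omega}\bigg(q^{-\ell}\sum_{\mathbf s\in\Gamma}g(\varepsilon\mathbf s)\,e^{-2\pi i\langle\boldsymbol\omega,\mathbf s\rangle/q}\bigg)\prod_{k=1}^me^{2\pi i\langle\boldsymbol\omega,\mathbf r_k\rangle/q}.\tag{2}$$

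Each product is separable, since $\mathbf r_k$ depends only on $\bar\xi_k$, and each coefficient is an explicit sum of $q^\ell$ terms. Identity (2) holds for any table of values, so using the computed values of $g$ changes the result by only $O(\varepsilon)$. □

*Proof of Theorem 3.1.* Let $\mathbf b_j$ be the $j$th column of $\mathbf B_2$. Given $\mathbf x_2$, the $\beta_j$ are independent, so their KL divergences add, as do their contributions to the variance of $\mathbf B_2\mathbf z_2$. Inserting the Gaussian density into Definition 2.1 therefore gives

$$\mathcal L=\frac{n_2}2\log(2\pi\sigma_2^2)+\mathbb E[V]+\frac{\mathbb E\|\mathbf W\|_2^2}{2\sigma_2^2},\tag{3}$$

where

$$V=\sum_{j=1}^{m_2}\Big(\kappa_j+\frac{\|\mathbf b_j\|_2^2}{2\sigma_2^2}v_j\Big)(\mathbf C_j\mathbf x_2),\qquad\mathbf W=\mathbf x_2-\sum_{j=1}^{m_2}\mu_j(\mathbf C_j\mathbf x_2)\,\mathbf b_j.$$

Thus $V$ and $\mathbf W$ are linear in $2m_2+n_2$ scalar quantities: the summands of $V$, the means $\mu_j(\mathbf C_j\mathbf x_2)$, and the coordinates of $\mathbf x_2$. Each is a Lipschitz function of $\mathbf C\mathbf x_2$, where $\mathbf C$ is some $\mathbf C_j$ or a row of the identity. By (1), it is then a Lipschitz function of the at most $t+1$ linear forms $(\mathbf C\mathbf A\mathbf x_1,\langle\mathbf A\mathbf x_1,\mathbf u\rangle)$.

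By (L) and (B), Lemma 3.4 applies to all of these quantities. It produces separable variables $\chi_1,\dots,\chi_K$, with $K\le(2m_2+n_2)q^{t+1}$, and real-valued approximations

$$\widetilde V=\sum_{p=1}^Ka_p\chi_p,\qquad\widetilde{\mathbf W}=\sum_{p=1}^K\mathbf c_p\chi_p\qquad(a_p\in\mathbb C,\ \mathbf c_p\in\mathbb C^{n_2})$$

that are within $O(\varepsilon)$ of $V$ and $\mathbf W$ in $L^2$. Substitute them into (3) and multiply out:

$$\boxed{\ \widetilde{\mathcal L}=\frac{n_2}2\log(2\pi\sigma_2^2)+\sum_pa_p\,\mathbb E[\chi_p]+\frac1{2\sigma_2^2}\sum_{p,p'}\mathbf c_p^{\mathsf T}\mathbf c_{p'}\,\mathbb E[\chi_p\chi_{p'}].\ }\tag{4}$$

By Fact 3.3, evaluating (4) takes time $O(K^2(mN+n_2))$, which is polynomial. Finally, Cauchy–Schwarz gives

$$|\mathcal L-\widetilde{\mathcal L}|\le\|V-\widetilde V\|_{L^2}+\frac{\|\mathbf W-\widetilde{\mathbf W}\|_{L^2}\,\|\mathbf W+\widetilde{\mathbf W}\|_{L^2}}{2\sigma_2^2}=O(\varepsilon).\qquad\square$$

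## 4 Conclusion

The theorem of [2] follows from substituting the expansion (2) into the standard identity (3). That identity is shared with the original proof, where it appears as equations (6) and (7). The rest of that proof is no longer needed: the iterated convolutions, the Gaussian convolution, the pushforward, the joint distributions for pairs of encoder factors, and the further splitting and term-by-term evaluation. The only expectations evaluated in (4) are over one source at a time.

## 5 Discussion

We close with the cost and scope of the argument.

1. Evaluating (4) directly is slower than the algorithm in [2], whose dominant convolutions take time $\widetilde O(m_2^2m_1N^{2t+1})$. The theorem asserts only polynomial time, but the exponent $2t+1$ can be recovered. Any two of our scalar approximations share the rounded form $\langle\mathbf A\mathbf x_1,\mathbf u\rangle$, so (2) applies to their product with $\ell\le2t+1$. Its coefficients form a discrete Fourier transform of size $q^\ell$, as do the means of its $k$th factors for each $k$. Fast Fourier transforms therefore evaluate $\widetilde{\mathcal L}$ in time $\widetilde O((m_2+n_2)^2mq^{2t+1})$, apart from products of the weight matrices. Here $q=O(N)$ whenever the rounding error $m\varepsilon$ is at most the range $T$.

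2. The proof uses (1) only to make each coordinate of $\mathbf x_2$, and each encoder factor, depend on few linear forms of $\mathbf x_1$. It therefore also covers a full layer $\mathbf x_2=\psi(\mathbf A\mathbf x_1)$, with $\psi$ applied coordinatewise, provided each encoder factor reads $t$ linear forms of $\mathbf x_1$ that satisfy the range condition in (B). It does not cover encoders that read dense linear forms of the output of such a layer.

3. Independence of the sources remains essential, and the error bound is additive. The concerns raised in [2] about rare events, and about errors accumulating over many layers, apply equally here.
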